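# The Price of Data-Topology Compatibility in Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2026) call a decentralized learning system data-topology compatible when its communication weights and local tasks share a symmetry. We ask how much stationary excess risk this symmetry costs, compared with the best unrestricted network. Under uniform noise we determine the answer. For scalar models the cost is zero: the optimal topology is a blown-up path that visits the tasks in the order of their minimizers. For vector models with local condition number at most $\kappa$, the worst-case ratio of risks lies between $\kappa^{1/4}/7$ and $\kappa^{1/4}+1$. The upper bound is independent of the dimension and of the numbers of agents and tasks, and it improves to the golden ratio for isotropic losses. The ratio is unbounded already in dimension two. If agents with the same data may not be linked directly, it can grow linearly with the number of agents, even for scalar models.

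## 1 Introduction

Agents that train personalized models over a network trade two errors against each other. Coupling to neighbors damps gradient noise, but it also pulls each model away from its own optimum (Nassif et al., 2020). Xu et al. (2026) study this trade-off when agents with the same data form an orbit of the network's symmetry group. They show that such agents share a stationary law, and they give conditions under which the network beats independent training and a single shared model. Compatibility is a hypothesis in that work. A designer could violate it by sending identical agents to different parts of the network. This leads to our question:

> *How much risk is lost by requiring agents with the same data to occupy symmetric positions?*

The usual argument for symmetric designs averages a good network over the group. Here the risk is not convex in the weights, and averaging can multiply it by a factor proportional to the number of agents. Nevertheless, under uniform noise we prove:

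> *Compatibility costs nothing for scalar models. In general, its worst-case price has the order of the fourth root of the local condition number.*

The argument has three parts. For scalar models, we straighten any network into a path and use a hidden concavity to show that no task needs to be split between two nodes. For vector models, we derive a variational formula for the bias and use it to analyze a randomized symmetrization. Finally, we construct instances that match this bound. In them, identical agents spread out along flat directions of their loss and hold other agents in place along stiff directions.

### 1.1 Related works

**Topology and personalized risk.** The model and risk are those of Xu et al. (2026). Nassif et al. (2020) compute steady-state errors on a given graph, and Feldman et al. (2014) optimize the coupling of two mean-estimation tasks. Collaboration weights are learned or designed by Zantedeschi et al. (2020), Even et al. (2022), and Wan and Vlaski (2026). We know of no earlier comparison between the best compatible network and the best network.

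**Symmetry in network design.** Convex problems, such as fastest mixing and minimum effective resistance, have symmetric optima (Boyd et al., 2009; Ghosh et al., 2008). That reasoning applies to our fluctuation cost but not to the bias. Hart et al. (2019) show that breaking symmetry can improve the stability of synchronization patterns, which is a different objective.

**Techniques.** We use Kron reduction (Dörfler and Bullo, 2013), path comparison of Dirichlet forms (Diaconis and Saloff-Coste, 1993), and the passage from a string to its dual (Kac and Krein, 1974). Representing a cluster by random members is a standard device in clustering (Inaba et al., 1994). Theorem 1 is a network analogue of the contiguity of optimal one-dimensional clusters (Fisher, 1958).

## 2 Preliminaries

**Data and networks.** A set $V$ of $N$ agents is partitioned into classes $\mathcal O_1,\dots,\mathcal O_q$ of sizes $n_k$. Agents in $\mathcal O_k$ share a minimizer $r_k\in\mathbb R^m$, a curvature $Q_k\succ0$, and a noise intensity $\sigma_k$. We also index these data by agents. The *local condition number* is
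$$\max_k\ \lambda_{\max}(Q_k)/\lambda_{\min}(Q_k).$$
It places no restriction on the relative scales of different classes.

A *network* is a symmetric nonnegative matrix $C$ with zero diagonal. Its Laplacian is $L$, and we also write $L$ for $L\otimes I_m$. Put $Q=\operatorname{blkdiag}(Q_i)$, $\Sigma=\operatorname{blkdiag}(\sigma_i)$, $M=Q+L$, and $\|x\|_Q^2=x^\top Qx$.

**Dynamics and risk.** With independent Brownian motions $\xi_i$, the agents follow
$$dw_i=\Big[-Q_i(w_i-r_i)+\sum_jC_{ij}(w_j-w_i)\Big]dt+\sigma_i\,d\xi_i .$$
The stationary mean is $\mu=M^{-1}Qr$, and the covariance solves $M\Omega+\Omega M=\Sigma\Sigma^\top$. The average stationary excess risk $\mathcal E(C)$ is given by
$$2N\mathcal E=B+\operatorname{tr}(Q\Omega),\qquad B:=\|\mu-r\|_Q^2 .$$

**Uniform noise.** Unless stated otherwise, $\sigma_k\sigma_k^\top=2\nu I$ with $\nu>0$. Then $\Omega=\nu M^{-1}$ and
$$2N\mathcal E=B+\nu T,\qquad T:=\operatorname{tr}(QM^{-1}).$$
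The eigenvalues of $M^{-1}Q$ lie in $(0,1]$, and consensus vectors have eigenvalue one. Hence $m\le T\le Nm$.

A symmetric coupling operator $H\succ0$, for which $M=Q+L\otimes H$, reduces to this case. Replace $Q_k$ by $H^{-1/2}Q_kH^{-1/2}$ and $r_k$ by $H^{1/2}r_k$.

## 3 Main results

### 3.1 The price of compatibility

**Definition 1 (Compatible networks).** A network is *compatible* if it is invariant under a permutation group whose orbits are the classes. It is *fully symmetric* if $C_{ij}$, for $i\ne j$, depends only on the classes of $i$ and $j$.

**Definition 2 (Price).** The *price of compatibility* of an instance is
$$\Pi=\frac{\inf\{\mathcal E(C):C\text{ compatible}\}}{\inf\{\mathcal E(C):C\text{ any network}\}} .$$

All our upper bounds use fully symmetric networks. The lower bounds in Theorem 2 use only one consequence of compatibility: agents in a class have equal stationary means.

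### 3.2 The optimal topology for scalar models

**Theorem 1 (Blown-up paths are optimal).** *Let $m=1$, and order the classes so that $r_1\le\dots\le r_q$. The infimum of $\mathcal E$ over all networks equals its infimum over fully symmetric networks whose links lie within classes or between consecutive classes. In particular, $\Pi=1$.*

The class sizes, curvatures, and noise level are arbitrary. The weights within classes are sent to infinity, so only $q-1$ weights remain to be chosen.

### 3.3 Sharp dependence on curvature

Set $s_\kappa=\frac12+\sqrt{\frac14+\sqrt\kappa}$. Then $s_\kappa\le\kappa^{1/4}+1$ and $s_1=(1+\sqrt5)/2$.

**Theorem 2 (Fourth-root law).**

(i) *Universal upper bound.* Every instance with local condition number at most $\kappa$ has $\Pi\le s_\kappa$.

(ii) *Matching lower bound.* For every $\kappa\ge1$, some instance with local condition number $\kappa$ has $\Pi\ge\kappa^{1/4}/7$.

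(iii) *Two dimensions.* The price is unbounded over instances with $m=2$.

The upper bound survives when the data agree only approximately within classes.

**Corollary 1 (Approximate compatibility).** *Take reference data as in Theorem 2(i). Suppose the actual data of each $i\in\mathcal O_k$ satisfy*
$$e^{-\varepsilon}Q_k\preceq Q_i'\preceq e^{\varepsilon}Q_k,\qquad e^{-\varepsilon}I\preceq\frac{\sigma_i'\sigma_i'^\top}{2\nu}\preceq e^{\varepsilon}I,\qquad \|r_i'-r_k\|_{Q_k}\le\varepsilon .$$
*Then the actual risk $\mathcal E_\varepsilon$ satisfies*
$$\inf_{C\ \mathrm{compatible}}\sqrt{\mathcal E_\varepsilon(C)}\le e^{2\varepsilon}\sqrt{s_\kappa}\,\Big(\inf_C\sqrt{\mathcal E_\varepsilon(C)}+2\varepsilon\Big).$$

### 3.4 Restricted links and heterogeneous noise

Theorem 2 allows all links and assumes uniform noise. Neither hypothesis can be dropped.

**Theorem 3 (Role of the hypotheses).**

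(i) *Restricted links.* Restrict both infima in Definition 2 to networks supported on a given graph. Then $\Pi\le N$. For every even $N\ge4$, a scalar two-class instance on the complete bipartite graph between the classes has $\Pi\ge3N/40$.

(ii) *Arbitrary noise.* Allow all links and arbitrary $\sigma_k$, not all zero. If $aI\preceq Q_k\preceq\kappa aI$ for one $a>0$ and all $k$, then $\Pi\le2\kappa+1$. Some such instance with $m=2$ and $q=3$ has $\Pi\ge3\sqrt\kappa/16$.

## 4 Development of theory

This section gives the tools behind Theorems 2 and 3. All proofs, including the separate argument for Theorem 1, are in Appendix A.

### 4.1 A variational formula for the bias

Orient the edges, allowing parallel ones. Let $c_e>0$ be their weights and $D$ the incidence operator, so that $x^\top Lx=\sum_ec_e|(Dx)_e|^2$.

**Lemma 1 (Bias as a minimum).** *Let $Q\succeq0$ and $M\succ0$. Then*
$$B=\min\Big\{\|r-z\|_Q^2+\|v\|_Q^2+\sum_e\frac{|\varphi_e|^2}{2c_e}\ :\ Lz=Qv+D^\top\varphi\Big\}.$$
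*Some minimizer has $\varphi_e=2c_e(Dv)_e$. For this minimizer,*
$$Lz=Qv+2Lv,\qquad B=\|r-z\|_Q^2+\|v\|_Q^2+2v^\top Lv. \tag{1}$$

We view $z$ as trial positions. The coupling force $Lz$ is either absorbed by the local losses or carried along edges by the flow $\varphi$.

### 4.2 Symmetrization by random representatives

Choose one representative $i_k$ in each class. Let $\tilde Q$ have block $n_kQ_k$ at $i_k$ and zero blocks elsewhere. For a connected network on $V$ with Laplacian $\tilde L$, define $\tilde M,\tilde B,\tilde T$ from $(\tilde Q,\tilde L,r)$ as in Section 2.

**Lemma 2 (Symmetric realization).** *There is a sequence of fully symmetric networks along which*
$$(M^{-1})_{ij}\to(\tilde M^{-1})_{i_ki_l}\qquad(i\in\mathcal O_k,\ j\in\mathcal O_l).$$
*In particular, $B\to\tilde B$ and $T\to\tilde T$.*

Given a connected network and $s\ge1$, we construct $(\tilde Q,\tilde L)$ as follows.

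1. Choose the representatives uniformly at random.
2. Divide all weights by $s$.
3. Join each other agent of $\mathcal O_k$ to $i_k$ by an additional edge of weight $b_k=\theta\lambda_{\min}(Q_k)$, where $\theta=\sqrt{\kappa/2}\,/s$.

The construction does not use the minimizers.

**Proposition 1 (Bias and fluctuation after symmetrization).** *If the local condition number is at most $\kappa$, then*
$$\mathbb E\tilde B\le\Big(1+\frac{\sqrt\kappa}{s}\Big)B,\qquad \mathbb E\tilde T\le sT .$$

The new edges must be strong enough to carry forces in stiff directions, and weak enough to tolerate displacements in flat directions. This compromise costs $\sqrt\kappa$. The choice of $s$ then divides that cost between bias and fluctuation, which produces the fourth root.

### 4.3 A convex-hull obstruction

**Lemma 3.** *Let $J$ be a set of agents with $Q_j=I$. Put $S=(I+L_{JJ})^{-1}$, where $L_{JJ}$ is the principal submatrix of the $N\times N$ Laplacian.*

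(i) *For $j\in J$ we have $(M^{-1})_{jj}\succeq S_{jj}I$. Moreover,*
$$m\operatorname{tr}S\le T\le m\operatorname{tr}S+m|V\setminus J|.$$

(ii) *For $j\in J$, the mean $\mu_j$ is a convex combination of the points $r_i$ with $i\in J$ and $\mu_i$ with $i\notin J$. The weight of $r_i$ is $S_{ji}$.*

(iii) *Suppose each $Q_i$ acts as a scalar on a common subspace. Then the projection of each $\mu_j$ onto that subspace is a convex combination of the projected minimizers.*

An agent whose minimizer is far from the convex hull of the other points in (ii) therefore has either large bias or large variance. A compatible network contributes only one such point per class. An asymmetric network can contribute many.

## 5 Case study

The quadratic experiment of Xu et al. (2026) is scalar, with $Q_k=\sigma_k=1$. Its classes have sizes $(2,3,4,5)$ and minimizers $(1,0.4,-0.2,-1)$. They are arranged along a path in that order, with no links inside classes.

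By Theorem 1, this quotient has the optimal shape. Once internal links are added and the weights are tuned, no network on the fourteen agents does better. Strong internal links alone give $B=0$ and $T\to4$. The risk then tends to $1/14\approx0.0714$, compared with the reported $0.1802$.

## 6 Conclusion

With unrestricted links and uniform noise, compatibility is optimal for scalar models and nearly optimal for well-conditioned ones. Its worst-case price is $\Theta(\kappa^{1/4})$.

The analysis concerns quadratic losses and places no budget on the weights. Two questions remain open. For $\kappa=1$ and $m\ge2$, we do not know whether the price can exceed one. For arbitrary noise, we locate the exponent of $\kappa$ only between $1/2$ and $1$.

## A Proofs

The risk is continuous in $C$. When bounding the price from above, we may therefore assume that the competing network is connected.

We also use an elementary fact about *fusing* the blocks of a partition. Let $R$ be its indicator matrix, tensored with $I_m$. If edges of weight $t\to\infty$ are added so as to connect each block, then $M^{-1}$ decreases to
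$$R(R^\top MR)^{-1}R^\top. \tag{2}$$

### A.1 Proofs of the lemmas

**Lemma 1.** Take a feasible triple and put $\delta=\mu-z$. Then $M\delta=Q(r-z-v)-D^\top\varphi$. Pairing with $\delta$ gives
$$\langle\delta,r-z\rangle_Q=\|\delta\|_Q^2+\delta^\top L\delta+\langle\delta,v\rangle_Q+\langle D\delta,\varphi\rangle .$$
Substitute this into $B=\|r-z-\delta\|_Q^2$ and complete the squares:
$$B=\|r-z\|_Q^2+\|v\|_Q^2+\sum_e\frac{|\varphi_e|^2}{2c_e}-\|\delta+v\|_Q^2-2\sum_ec_e\Big|(D\delta)_e+\frac{\varphi_e}{2c_e}\Big|^2 .$$
This proves the inequality. The triple $v=M^{-1}L\mu$, $z=\mu+v$, $\varphi_e=2c_e(Dv)_e$ is feasible and makes both subtracted terms vanish. ∎

**Lemma 2.** Eliminating a vertex $u$ from a connected Laplacian by a Schur complement adds $c_{iu}c_{uj}/\sum_lc_{ul}$ to each remaining weight $c_{ij}$. Eliminating all non-representatives therefore gives a Laplacian $\bar L$ with weights $\bar c_{kl}\ge0$. Since $\tilde Q$ vanishes on the eliminated vertices, the block of $\tilde M^{-1}$ on the representatives is
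$$\big(\operatorname{blkdiag}(n_kQ_k)+\bar L\big)^{-1}.$$
Give every pair in $\mathcal O_k\times\mathcal O_l$, $k\neq l$, the weight $\bar c_{kl}/(n_kn_l)$. Give every pair within a class the weight $t$. As $t\to\infty$, formula (2) yields the claim. ∎

**Lemma 3.** Block inversion gives $M^{-1}=((S\otimes I)\oplus0)+Z$, where $Z\succeq0$ has rank $m|V\setminus J|$. This proves the lower bounds in (i). For the upper bound, bound the largest $m|V\setminus J|$ eigenvalues of $Q^{1/2}M^{-1}Q^{1/2}$ by one. By Weyl's inequality, the others sum to at most $m\operatorname{tr}S$.

The rows of $M\mu=Qr$ indexed by $J$ give $\mu_J=S(r_J+C_{JJ^c}\mu_{J^c})$. The matrix $S$ is entrywise nonnegative, being the inverse of an M-matrix, and $S(\mathbf 1+C_{JJ^c}\mathbf 1)=\mathbf 1$. This proves (ii).

In (iii), let $P$ be the diagonal matrix of the scalars. The projected means are obtained from the projected minimizers by the stochastic matrix $(P+L)^{-1}P$. ∎

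### A.2 Proof of Proposition 1

**Fluctuation.** Since $\tilde L\succeq L/s$,
$$\tilde T\le\operatorname{tr}\tilde Q(\tilde Q+L/s)^{-1}=Nm-\operatorname{tr}\big[(L/s)(\tilde Q+L/s)^{-1}\big].$$
Matrix inversion is operator convex, so the right side is concave in $\tilde Q$. As $\mathbb E\tilde Q=Q$, Jensen's inequality gives
$$\mathbb E\tilde T\le\operatorname{tr}Q(Q+L/s)^{-1}\le sT .$$

**Bias.** Take $z,v$ from (1), and let $\bar z,\bar v$ be obtained by averaging within classes. Apply Lemma 1 to $(\tilde Q,\tilde L)$ with the same $z$ and with $\tilde v=\bar v/s$. On an original edge, use the flow $2c_e(Dv)_e/s$. On the new edge from $i$ to $i_k$, use
$$\varphi_i=b_k(z_i-z_{i_k})+Q_kv_i/s .$$
This triple is feasible by (1). The first term of $\varphi_i$ accounts for the new edge's own force. The second moves the force $Q_kv_i/s$ to the representative, where the total is $n_kQ_k\bar v_{i_k}/s$. Hence
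$$\tilde B\le\|r-z\|_{\tilde Q}^2+\frac{\|\bar v\|_Q^2}{s^2}+\frac2sv^\top Lv+\sum_k\sum_{i\in\mathcal O_k}\frac{|\varphi_i|^2}{2b_k}. \tag{3}$$
We have included the nonnegative terms with $i=i_k$.

Put $\alpha=\|r-z\|_Q$, $\beta=\|v\|_Q$, and $\beta_\perp=\|v-\bar v\|_Q$. Because $r$ and $Q$ are constant on classes, $\|z-\bar z\|_Q\le\alpha$ and $\|\bar v\|_Q^2=\beta^2-\beta_\perp^2$. The three terms obtained by expanding $|\varphi_i|^2$ satisfy
$$\mathbb E\sum_{k,i}\frac{b_k}2|z_i-z_{i_k}|^2=\sum_{k,i}b_k|z_i-\bar z_i|^2\le\theta\alpha^2,$$
$$\sum_{k,i}\frac{|Q_kv_i|^2}{2s^2b_k}\le\frac{\kappa\beta^2}{2s^2\theta}=\theta\beta^2,$$
$$\frac1s\,\mathbb E\sum_{k,i}\langle z_i-z_{i_k},Q_kv_i\rangle=\frac1s\langle z-\bar z,v-\bar v\rangle_Q\le\frac{\alpha\beta_\perp}s .$$
Take expectations in (3), and use (1) and $s\ge1$:
$$\mathbb E\tilde B\le B+\theta(\alpha^2+\beta^2)+\frac{\alpha\beta_\perp}{s}-\beta_\perp^2\le\Big(1+\theta+\frac1{4s^2}\Big)B .$$
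Since $2^{-1/2}+\frac14<1$, the last factor is at most $1+\sqrt\kappa/s$. ∎

### A.3 Proof of Theorem 1

If all minimizers agree, fusing all agents gives the optimal values $B=0$ and $T=1$. Assume they do not.

**Step 1: Chains.** Let $\Lambda=\sum_iQ_i$. Lay the classes along $[0,\Lambda]$ in order, giving class $k$ an interval of length $n_kQ_k$. This defines a nondecreasing step function $r(t)$.

A *chain* is a measure $\rho=\sum_{e=1}^n\rho_e\delta_{t_e}$ with cuts $0<t_1<\dots<t_n<\Lambda$ and $0<\rho_e<\infty$. It describes a path network whose nodes are the intervals between cuts. A node has curvature equal to its length, and minimizer equal to the average of $r$ on it. The edge at $t_e$ has weight $1/\rho_e$.

Let $P$ be the diagonal matrix of lengths, $L_\rho$ the path Laplacian, and $\mu(t)$ the step function of stationary means. Set
$$B(\rho)=\int_0^\Lambda(\mu-r)^2,\qquad T(\rho)=\operatorname{tr}P(P+L_\rho)^{-1}.$$

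Put $h(t)=\int_0^t(\mu-r)$. The stationary equations say that $h(\Lambda)=0$ and that $\mu$ jumps by $\rho_eh(t_e)$ at $t_e$. Equivalently,
$$-h''+\rho h=dr,\qquad h(0)=h(\Lambda)=0 .$$
Let $G$ be the Dirichlet Green function of this operator. It has the form $G(x,y)=\psi_-(x\wedge y)\psi_+(x\vee y)$. The homogeneous solutions $\psi_\pm$ are positive in the interior and affine between cuts. The function $\psi_-$ increases strictly from zero, and $\psi_+$ decreases strictly to zero. In particular, $h=\int G(\cdot,y)\,dr(y)$ is positive in the interior. We have
$$B(\rho)=\int h'^2,\qquad T(\rho)=1+\sum_e\rho_eG(t_e,t_e). \tag{4}$$

To check the second identity, put $A=DP^{-1}D^\top$ and $W=\operatorname{diag}(\rho_e)$. Woodbury's formula gives $T(\rho)=1+\operatorname{tr}W(W+A)^{-1}$. The matrix $A$ represents $\int f'^2$ on continuous functions that are affine between cuts and vanish at both ends. Thus $(W+A)^{-1}=(G(t_e,t_{e'}))_{e,e'}$.

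**Step 2: Every network is dominated by a chain.** Take a connected network, and let $y_1<\dots<y_{n+1}$ be its distinct stationary means. Let $U_e$ be the set of agents with mean at most $y_e$. For $e\le n$, define $t_e=\sum_{i\in U_e}Q_i$ and
$$F_e=\sum_{i\in U_e}Q_i(\mu_i-r_i)=\sum_{i\in U_e,\ j\notin U_e}C_{ij}(\mu_j-\mu_i)>0 .$$

Let $\mu(t)$ take the values $y_1,\dots,y_{n+1}$ on the successive intervals, and put $h(t)=\int_0^t(\mu-r)$. Then $h(\Lambda)=0$. Since $r(t)$ is sorted, $h(t_e)\ge F_e$. The chain with $\rho_e=(y_{e+1}-y_e)/h(t_e)$ has mean $\mu(t)$. The monotone coupling minimizes quadratic cost, so $B(\rho)\le B$.

For $a<b$ and any vector $f$, Cauchy–Schwarz gives
$$(f_b-f_a)^2\le(y_b-y_a)\sum_{a\le e<b}\frac{(f_{e+1}-f_e)^2}{y_{e+1}-y_e}.$$
Fuse agents with equal means, which by (2) does not increase $T$. Summing the inequality against the weights bounds the Dirichlet form of the fused network by
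$$\sum_e\frac{F_e(f_{e+1}-f_e)^2}{y_{e+1}-y_e}\le f^\top L_\rho f .$$
Hence $T(\rho)\le T$.

**Step 3: The cost of one cut.** Call a cut *bad* if it is not a jump of $r$. We show that the number of bad cuts can be reduced without increasing $B+\nu T$.

Remove one bad cut. From now on, $\rho,h,G,\psi_\pm$ refer to the remaining chain. Let $\mathcal I\subset(0,\Lambda)$ be the maximal open interval around the removed cut that contains no cut and no jump of $r$.

Insert an atom of size $p$ at $t$, and put $d(t)=G(t,t)$ and $\tau=p/(1+pd(t))$. The rank-one resolvent formula replaces $G$ and $h$ by
$$G-\tau G(\cdot,t)G(t,\cdot),\qquad h-\tau h(t)G(\cdot,t).$$
By (4), the cost $B+\nu T$ changes by
$$\Phi(t,\tau)=-2\tau h(t)\chi(t)+\tau^2h(t)^2\omega(t)+\nu\tau\omega(t).$$
Here the weak equation for $G$ gives
$$\chi(t)=\int h'(x)\,\partial_xG(x,t)\,dx=h(t)-\sum_e\rho_eh(t_e)G(t_e,t),$$
$$\omega(t)=\int\big(\partial_xG(x,t)\big)^2dx=d(t)-\sum_e\rho_eG(t_e,t)^2>0 .$$

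If the removed cut had $\Phi\ge0$, leave it out. Otherwise, minimize $\Phi$ over $t\in\overline{\mathcal I}\cap(0,\Lambda)$ and $0\le\tau\le1/d(t)$. We have $\Phi\ge-2h^2/d$, and this bound tends to zero at $0$ and $\Lambda$. The negative infimum is therefore attained, with $\tau>0$.

At $\tau=1/d(t)$,
$$\partial_\tau\Phi=\nu\omega(t)+2h(t)\sum_e\rho_eG(t_e,t)\Big[h(t_e)-\frac{h(t)G(t_e,t)}{d(t)}\Big].$$
Each bracket is the limit, as $p\to\infty$, of the updated value of $h(t_e)$, and so is nonnegative. The derivative is thus positive. The minimizer has $\tau<1/d(t)$, which means that $p$ is finite.

**Step 4: Concavity.** We claim that the minimizing $t$ is an endpoint of $\mathcal I$. On $\mathcal I$, the functions $h,\chi,\psi_\pm$, and $G(t_e,\cdot)$ are affine. Extend them affinely to $\mathbb R$. Then
$$\omega=\psi_-\psi_+-\sum_e\rho_eG(t_e,\cdot)^2$$
is a strictly concave quadratic, because $\psi_-$ and $\psi_+$ have slopes of opposite signs.

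The ratio $\omega/h$ is also concave on $\mathcal I$. This is clear if $h$ is constant. Otherwise, let $t_*$ be the root of the extended $h$. Since $dr\ge0$, we have $h=a_-\psi_-+a_+\psi_+$ with $a_\pm\ge0$, not both zero. It follows that $\psi_-(t_*)\psi_+(t_*)\le0$, and hence $\omega(t_*)\le0$. Polynomial division writes $\omega/h$ as an affine function plus $\omega(t_*)/h$. This is concave where $h>0$.

Suppose the minimizing $t$ lies in $\mathcal I$. Vary it slightly while fixing $\gamma=\tau h(t)>0$. The constraints remain satisfied, and
$$\Phi=-2\gamma\chi+\gamma^2\omega+\nu\gamma\,\omega/h$$
is strictly concave in $t$. This contradicts minimality.

The reinserted cut therefore lands on a jump of $r$ or merges with another cut. After finitely many repetitions, no bad cut remains. Each node is then a union of consecutive classes. By (2), the cost of this chain is a limit of costs of networks of the stated form. ∎

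### A.4 Proof of Theorem 2

**Part (i): Universal upper bound.** The number $s=s_\kappa$ solves $s=1+\sqrt\kappa/s$. By Proposition 1, some choice of representatives has $\tilde B+\nu\tilde T\le s_\kappa(B+\nu T)$. Apply Lemma 2.

**Part (ii): Matching lower bound.** Let $n\ge3$. Give $\mathbb R^m$ the orthonormal basis $e_1,\dots,e_{2n},f_1,\dots,f_{n^3}$, and set
$$c=\kappa^{1/4}/4,\qquad\lambda=cn/\sqrt\kappa,\qquad\nu=1/(2m).$$
There are two kinds of agents.

- For each $a\le2n$, a *support class* has agents $(a,l)$ with $l\le n^3$. Its minimizer is $2e_a$. Its curvature is $\kappa\lambda$ in the $e$-directions and $\lambda$ in the $f$-directions.
- For $a\le n<b\le2n$ and $l\le n^3$, the *client* $(a,b,l)$ forms its own class. It has curvature $I$ and minimizer $e_a+e_b+f_l$.

Let $J$ be the set of clients, so that $|J|=n^5$.

*An asymmetric network.* Join client $(a,b,l)$ to $(a,l)$ and to $(b,l)$ with weight $c$. In Lemma 1, place each client at its minimizer and each $(a,l)$ at $2e_a+f_l$. Then $Lz$ vanishes at clients. At a support agent, it lies in the $e$-directions and has squared norm $c^2(n^2+n)$. Taking $\varphi=0$ gives
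$$B\le2n^4\Big(\lambda+\frac{c^2(n^2+n)}{\kappa\lambda}\Big)=|J|\,\kappa^{-1/4}\Big(1+\frac1{2n}\Big).$$
Here $S=I/(1+2c)$, so Lemma 3(i) gives $\nu T\le|J|(\kappa^{-1/4}+1/n)$.

*Compatible networks.* Each support class now has a single mean. By Lemma 3(iii), its coordinates are nonnegative. Its $e$-coordinates sum to $2$, and its $f$-coordinates sum to at most $1$.

Call $l$ *free* if every support mean has $f_l$-coordinate at most $1/n$. Each class excludes at most $n$ indices, so a fraction at least $1-2/n$ of the indices are free.

Let $j=(a,b,l)$ with $l$ free. The functional $\langle r_j,\cdot\rangle$ equals $3$ at $r_j$. It is at most $2$ at every other client's minimizer, and at most $2+1/n$ at every support mean. Since $|r_j|^2=3$, Lemma 3(ii) gives
$$|\mu_j-r_j|^2\ge\tfrac13(1-1/n)^2(1-S_{jj})^2 .$$
Also $\nu T\ge\frac12\operatorname{tr}S$, and $\frac13(1-x)^2+\frac12x\ge\frac5{16}$ for all $x$. Therefore
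$$B+\nu T\ge\tfrac5{16}\,|J|\,(1-2/n)(1-1/n)^2 .$$
Comparing the two bounds gives $\liminf_{n\to\infty}\Pi\ge\frac5{32}\kappa^{1/4}>\frac17\kappa^{1/4}$.

**Part (iii): Two dimensions.** Fix $n\ge3$. Let $J$ consist of $2n$ singleton clients with curvature $I$ and minimizers $(a,\pm1)$, $1\le a\le n$. Add two support classes of two agents each. They have minimizers $(0,0)$ and $(n+1,0)$, and curvature $\operatorname{diag}(1/\epsilon,\epsilon)$.

Join each row of clients into a path with weight $c$, ending in one agent from each support class. Choose $c$ so large that $\operatorname{tr}S\le\frac12$. Then $T\le9$ by Lemma 3(i). In Lemma 1, place the clients at their minimizers and the supports at $(0,\pm1)$ and $(n+1,\pm1)$. This gives $B\le4\epsilon(1+c^2)$. Set $\nu=4\epsilon(1+c^2)$, so that $B+\nu T\le10\nu$.

Suppose $\Pi<n/10$ along a sequence $\epsilon\to0$. Then some compatible networks have $T<n$ and $B\to0$. All means lie in $[0,n+1]\times[-1,1]$ by Lemma 3(iii). Pass to a subsequence along which the means and the convex weights of Lemma 3(ii) converge. In the limit, each client's mean is its minimizer.

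One of the lines at height $\pm1$ contains at most one of the two support means. Let $x_0$ be the abscissa of that mean, or $0$ if there is none. The line bounds the rectangle, so its clients put weight only on points of the line. For such a client $j$, write $x_j$ for its abscissa and $p_j$ for its weight on the support mean. Then
$$\sum_iS_{ji}(x_j-x_i)+p_j(x_j-x_0)=0,$$
where $i$ ranges over the clients on the line. Multiply by $x_j-x_0$, sum over $j$, and use the symmetry of $S$:
$$\tfrac12\sum_{i,j}S_{ij}(x_i-x_j)^2+\sum_jp_j(x_j-x_0)^2=0 .$$
Thus $S_{jj}=1$ whenever $x_j\ne x_0$. Lemma 3(i) gives $\liminf T\ge2(n-1)>n$, a contradiction. So $\Pi\ge n/10$ for small $\epsilon$, and $n$ is arbitrary. ∎

### A.5 Proof of Corollary 1

Fix a network. Let $\mathcal E_0$ be the reference risk, and let $\mathcal E'$ be the risk after changing only the minimizers. The linear map $r\mapsto r-\mu$ is a contraction for $\|\cdot\|_Q$. Hence $|\sqrt{\mathcal E'}-\sqrt{\mathcal E_0}|\le\varepsilon$.

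Substitute $F=Qv$ in Lemma 1. The constraint then does not involve $Q$, so changing the curvatures changes $B$ by a factor of at most $e^\varepsilon$.

The same holds for $T=Nm-\operatorname{tr}(LM^{-1})$. Indeed, $T$ is increasing in $Q$, and $T(tQ)\le tT(Q)$ for $t\ge1$. Finally, $\Omega$ is linear and monotone in $\Sigma\Sigma^\top$. Therefore $e^{-2\varepsilon}\mathcal E'\le\mathcal E_\varepsilon\le e^{2\varepsilon}\mathcal E'$, and every network satisfies
$$\sqrt{\mathcal E_\varepsilon}\le e^\varepsilon\big(\sqrt{\mathcal E_0}+\varepsilon\big),\qquad\sqrt{\mathcal E_0}\le e^\varepsilon\sqrt{\mathcal E_\varepsilon}+\varepsilon .$$
Combine these inequalities with Theorem 2(i). ∎

### A.6 Proof of Theorem 3

**Part (i): Restricted links.** The zero network is compatible and has $B=0$ and $T=Nm$. Every network has $T\ge m$. Hence $\Pi\le N$.

Take two classes of size $n=N/2$, with $Q_k=\nu=1$ and minimizers $\pm1$. In a compatible bipartite network, all agents have the same weighted degree $c$. The means are $\pm x$, where $x=1/(1+2c)$. Since $(M^{-1})_{ii}\ge1/M_{ii}\ge x$,
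$$B+T\ge N\big((1-x)^2+x\big)\ge3N/4 .$$

Now select one agent from each class. Make it the center of a star whose leaves are the unselected agents of the other class. As the weights tend to infinity, (2) gives $B\to8(n-1)/n$ and $T\to2$. Thus $\Pi\ge3N/40$.

Averaging these stars over all class-preserving permutations gives a compatible bipartite network. This also proves the failure of averaging stated in the introduction.

**Part (ii): Arbitrary noise.** We have $\operatorname{tr}(Q\Omega)=\operatorname{tr}(\Sigma\Sigma^\top Y)$, where
$$Y=\int_0^\infty e^{-tM}Qe^{-tM}dt,\qquad\tfrac a2M^{-1}\preceq Y\preceq\tfrac{\kappa a}2M^{-1}. \tag{5}$$
Use the construction of Section 4.2 with $s=1$ and $b_k=\kappa a$. The inequality
$$\|x_i\|_{Q_k}^2\le2\|x_{i_k}\|_{Q_k}^2+2\kappa a|x_i-x_{i_k}|^2$$
shows that $\tilde M\succeq M/2$. By Lemma 2 and (5), the limit superior of the fluctuation costs of the symmetric realizations is at most
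$$\kappa a\sum_kn_k\operatorname{tr}\big(\sigma_k\sigma_k^\top(M^{-1})_{i_ki_k}\big).$$
The expectation of this bound is $\kappa a\operatorname{tr}(\Sigma\Sigma^\top M^{-1})\le2\kappa\operatorname{tr}(Q\Omega)$.

Inequality (3) holds for all $b_k>0$. Using $|x+y|^2\le2|x|^2+2|y|^2$ in its last term gives
$$\mathbb E\tilde B\le B+2\kappa\alpha^2+\beta^2\le(2\kappa+1)B .$$
Together these prove the upper bound.

For the lower bound, take $m=2$ and $n=\lfloor\sqrt\kappa\rfloor$. Let $J$ consist of two singleton classes with curvature $I$, minimizers $\pm e_2$, and noise covariance $2e_1e_1^\top$. A third class has $2n$ noiseless agents, minimizer $0$, and curvature $\operatorname{diag}(1,1/\kappa)$. All curvatures equal one in the first coordinate, so
$$\operatorname{tr}(Q\Omega)=\sum_{j\in J}e_1^\top(M^{-1})_{jj}e_1 .$$

Fuse each noisy agent with $n$ noiseless ones. Placing each group at its noisy agent's minimizer in Lemma 1 gives $B\le2n/\kappa$. By (2), the fluctuation cost tends to $2/(n+1)$. The limiting total is at most $4/\sqrt\kappa$.

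In a compatible network, the third class has one mean. By reflection, assume that its second coordinate is nonpositive. For the agent $j$ with minimizer $e_2$, Lemma 3 gives bias at least $(1-S_{jj})^2$ and fluctuation cost at least $S_{jj}$. Their sum is at least $3/4$. Hence $\Pi\ge3\sqrt\kappa/16$. ∎
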